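\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bbe}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{The Stochastic Knapsack Game with Overflow:\\
Markov Selection Rules and the Efficiency of All Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several sellers with limited inventories accept or reject $T$ offers with
i.i.d.\ prices in $[0,1]$, and each buyer purchases from one of the sellers
that accept. Suppose that inventories are known and that buyers choose by a
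Markov chain model, which includes the priority and the weighted rules. We
prove that every Nash equilibrium earns the hindsight optimal total revenue up
to $O(1)$ when there are finitely many prices, and up to $O(\log T)$ when the
price density is bounded above and away from zero. These are the optimal
orders for a monopolist. Each seller's revenue is determined to the same
accuracy. Conversely, every strictly substitutable rule that is not a Markov
chain model has instances with a Nash equilibrium whose loss is linear in $T$.
With private inventories, the positive result holds with an extra term
proportional to the sellers' estimation errors, and an example shows that a
term of this order is needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In the stochastic knapsack problem, a seller with a fixed stock and a deadline
must answer each price offer as it arrives. Its performance is measured by the
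regret, the expected gap to a seller who sees all $T$ offers in advance. For
unit demands and i.i.d.\ prices this gap is very small. Arlotto and
Gurvich~\cite{AG} showed that it is bounded, uniformly in the horizon and the
stock, when there are finitely many prices. For uniformly distributed prices it
is of order $\log T$, see Lueker~\cite{Lueker} and Bray~\cite{Bray}.

Lu~\cite{Lu} turned the problem into a game. Several sellers face one stream of
buyers, and a selection rule decides which of the accepting sellers makes the
sale. That paper mentions a priority rule and a weighted rule, and analyzes a
third one, under which an accepting seller is selected with a fixed probability
whatever its rivals do. Under the first two rules, a buyer rejected by one
seller overflows to the others. A seller may then hold back so that a rival
sells out early, or threaten to take a rival's best buyers. There can be
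several subgame perfect equilibria with different revenues even with two
sellers, one unit each and two periods~\cite{GPR}. We ask how much of the
monopolist's performance survives such competition, and how the answer depends
on the selection rule.

We give an answer that does not require computing an equilibrium. Let the buyer
choose by a Markov chain model~\cite{BGG}, a class containing the priority and
the weighted rules, and let inventories be known. Sort the buyers by price in
hindsight, and let them choose in that order. This divides the hindsight
optimal revenue among the sellers. We show that each seller has a threshold
strategy that secures its own part, up to a small regret, even against rivals
who collude to harm it (Theorem~\ref{thm:guarantee}). Since the parts add up to
the whole, every equilibrium is nearly efficient, and all equilibria give
nearly the same revenues (Theorem~\ref{thm:equilibria}). With finitely many
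prices the loss is bounded in the horizon and the inventories. With $N$ sellers
and uniform prices it is at most $3N\ln T$, for every Markov rule and all
inventories. We then prove a converse. Among the rules under which each seller
strictly gains when a rival withdraws, the Markov rules are the only ones for
which all Nash equilibria have sublinear loss (Theorem~\ref{thm:converse}). We
also bound the additional loss caused by private inventories, the information
structure of~\cite{Lu}, and show that it can be linear in $T$
(Proposition~\ref{pro:private}).

The closest efficiency results that we know concern agents with one unit each.
Ezra, Feldman and Kupfer~\cite{EFK} allow non-identical distributions, and also
argue through individual guarantees. They show that equilibria obtain half of
the hindsight optimum under uniform tie-breaking, which is tight in their
setting, and that subgame perfect equilibria obtain a fraction
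$1-O(1/\sqrt N)$ under priorities. They leave multi-unit agents and non-uniform
tie-breaking open. Gensbittel, Pizarro and Renault~\cite{GPR} study the
equilibrium payoffs of two such agents with i.i.d.\ values. In revenue
management, Netessine and Shumsky~\cite{NS} analyze booking limits with
overflow between two airlines. Dynamic games in which the sellers post the
prices are studied in~\cite{MT} and~\cite{GH}, and the latter derives
asymptotic equilibria from a deterministic game. Our bounds apply to all
equilibria of the stochastic game, and have the same order in $T$ as the single
seller bounds.

Several tools are borrowed. We compare with the hindsight value one period at a
time, as in the compensated coupling of Vera and Banerjee~\cite{VB} and
in~\cite{Bray}. This comparison survives hostile rivals because of a
commutation property that Diaconis and Fulton~\cite{DF} found in a random growth
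model. The converse adapts the threats used for finitely repeated games by
Benoit and Krishna~\cite{BK} and Gonz\'alez-D\'iaz~\cite{GD}.

Sec.~\ref{sec:models} describes the game and the selection rules.
Sec.~\ref{sec:dp} derives a recursion for the hindsight values.
Sec.~\ref{sec:efficiency} states the main results and their implications, and
Sec.~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Models and Preliminaries}
\label{sec:models}

\subsection{Model Descriptions}

Seller $n\in\{1,\ldots,N\}$ starts with $C_n\ge0$ units, and unsold units are
worthless. In each of $T$ periods, one buyer offers a price for one unit. The
prices are i.i.d.\ copies of a random variable $P\in[0,1]$ with a known
distribution, and we write $q(x)=\pr[P>x]$. The sellers that have stock see the
price, and simultaneously accept or reject. If the set $A$ of accepting sellers
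is not empty, seller $n\in A$ makes the sale with probability $\phi_n(A)$,
where $\sum_{n\in A}\phi_n(A)=1$. We put $\phi_n(A)=0$ for $n\notin A$, call
$\phi$ the {\it selection rule}, and denote by $\gamma$ its smallest positive
value. Each seller maximizes its expected revenue.

Past prices and sales are public. It makes no difference below whether past
decisions are also observed. Strategies may be randomized and depend on the
history, but not on future prices or selections. The vector
$\bC=(C_1,\ldots,C_N)$ is either {\it known} to all, or {\it private}. In the
second case it is drawn from a common prior, independently of the prices, and
seller $n$ sees only $C_n$.

An {\it $\varepsilon$-equilibrium} is a strategy profile, possibly correlated,
in which no seller can gain more than $\varepsilon$ in expectation by switching
to another strategy at the outset. Nash, subgame perfect, Bayesian Nash and
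coarse correlated equilibria are all $0$-equilibria.

Let $\OPT(T,\bC)$ be the expected sum of the $\min\{T,\sum_nC_n\}$ highest
prices. No profile earns more in total. The {\it loss} of a profile is
$\OPT(T,\bC)$ minus its expected total revenue, averaged over the prior when
inventories are private.

\subsection{Markov Selection Rules}

The rule $\phi$ is {\it Markov} if there are a distribution $\pi$ and an
irreducible transition matrix $\rho$ on the sellers such that $\phi_n(A)$ is the
probability that the chain started from $\pi$ first visits $A$ at $n$. Time zero
counts as a visit. This is the model of~\cite{BGG} without an outside option.
The weighted rule $\phi_n(A)=\pi_n/\sum_{j\in A}\pi_j$, with positive weights,
is the case $\rho_{ij}=\pi_j$. The priority rule is the chain that starts at $1$
and cycles through $1,2,\ldots,N$.

Let $\psi_n(j,B)$ be the probability that the chain started at $j$ first visits
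$B$ at $n$. It is zero if $n\notin B$. We will use two facts:
\begin{align}
\sum_j\phi_j(A)\psi_n(j,B)&=\phi_n(B)
 &&\text{if } B\subseteq A, \label{eqn:nested}\\
\sum_j\phi_j(A)\psi_n(j,B)&\ge\max\{\phi_n(A),\phi_n(B)\}
 &&\text{if } n\in A\cap B. \label{eqn:detour}
\end{align}
By the strong Markov property, the left side is the probability that the first
visit to $B$, at or after the first visit to $A$, is at $n$. This gives
\eqref{eqn:nested}. If $n\in A\cap B$, the event occurs whenever the first visit
to $A$ is at $n$. It also occurs whenever the first visit to $B$ is at $n$,
since $A$ has been visited by then. This gives \eqref{eqn:detour}.

\section{A Dynamic Recursion for the Hindsight Values}
\label{sec:dp}

In this section the rule is Markov, and a seller $n$ is fixed. For an inventory
vector $\bd$, let $S(\bd)=\{j:d_j>0\}$. In the {\it open market} started from
$\bd$, buyers come one after another, and every seller accepts as long as it has
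stock. Let $S_k$ be the set of sellers with stock after $k$ buyers, and $Y_k$ the
inventory of seller $n$ at that moment. For a function $h$ on the nonnegative
integers, put $\nabla h(y)=h(y)-h(y-1)$ and $\nabla h(0)=0$.

\begin{pro}
\label{pro:exchange}
For every $j\in S(\bd)$, $k\ge0$ and $h$,
\begin{equation}
\label{eqn:exchange}
\ex_{\bd}[h(Y_k)]-\ex_{\bd-\bbe_j}[h(Y_k)]
=\ex_{\bd}[\psi_n(j,S_k)\nabla h(Y_k)].
\end{equation}
\end{pro}
{\bf Proof } A buyer whose chain starts at $j$ acts on functions of the
inventory by the operator
\[
W_jf(\bd)=\sum_m\psi_m(j,S(\bd))f(\bd-\bbe_m)\quad(\bd\ne\mathbf 0),
\qquad W_jf(\mathbf 0)=f(\mathbf 0).
\]
These operators commute, by the argument of~\cite{DF}. Indeed, for
$\bd\ne\mathbf 0$, run independent chains from $i$ and $j$ until they reach
$S(\bd)$, at $m$ and $m'$ say. If $m\ne m'$ or $d_m\ge2$, the final inventory is
$\bd-\bbe_m-\bbe_{m'}$ in either order of service. Otherwise the first buyer
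takes the last unit of $m$, and the second continues from $m$, facing
$\bd-\bbe_m$. The law of this continuation does not depend on which buyer is
second.

The open market has transition operator $W=\sum_j\pi_jW_j$. Let
$f(\bd)=h(d_n)$. For $j\in S(\bd)$,
\[
\ex_{\bd-\bbe_j}[h(Y_k)]=W_jW^kf(\bd)=W^kW_jf(\bd)
=\ex_{\bd}[h(Y_k)-\psi_n(j,S_k)\nabla h(Y_k)].\quad\Box
\]

Now draw $t$ prices, and send the buyers to the open market in decreasing order
of price. The {\it hindsight value} $V_n(t,\bd)$ is the expected revenue of
seller $n$. Let $K(x)\sim\Bin(t,q(x))$ be the number of prices above $x$, which
is independent of the open market. Seller $n$ sells $d_n-Y_{K(x)}$ units at
prices above $x$, and all the sellers together serve the highest offers. Hence
\begin{equation}
\label{eqn:value}
V_n(t,\bd)=\int_0^1\big(d_n-\ex_{\bd}[Y_{K(x)}]\big)\,dx,
\qquad \sum_{m=1}^NV_m(t,\bd)=\OPT(t,\bd).
\end{equation}

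\noindent{\bf Remark } Let the sellers rank the buyers by price, and let each
buyer rank the sellers in the order in which its chain first visits them. Then
$V_n$ is the expected revenue of seller $n$ in the stable matching. It can be
estimated by simulation, without solving any game.

\medskip
With inventories $\bd$ and $t$ periods left {\it after} the current one, the
{\it balance strategy} of seller $n$ accepts the price $p$ if and only if
$d_n\ge1$ and
\begin{equation}
\label{eqn:balance}
p\ \ge\ z:=V_n(t,\bd)-V_n(t,\bd-\bbe_n).
\end{equation}
This has the form of the balance inequality of~\cite{Lu}, with the hindsight
value in place of the equilibrium value. A seller who does not know $\bC$ starts
from a nonnegative integer estimate $\hat\bC$ with $\hat C_n=C_n$. After a sale
by $j$, it replaces its current vector $\bd$ by $(\bd-\bbe_j)^+$.

Fix $t$ and $\bd$ with $d_n\ge1$. For $u\in[0,1]$ and an independent
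$K\sim\Bin(t,u)$, define
\[
F(u)=\pr_{\bd}[Y_K=0],\qquad \lambda(u)=\ex_{\bd}[\phi_n(S_K)]\le 1-F(u),
\]
and put
\begin{gather*}
J^-(p)=\int_0^p[1-F(q(x))]\,dx,\qquad J^+(p)=\int_p^1F(q(x))\,dx,\\
L(p)=\int_0^p\lambda(q(x))\,dx.
\end{gather*}
Proposition~\ref{pro:exchange} with $h(y)=y$ gives $z=\int_0^1F(q(x))\,dx$ and,
for $j\in S(\bd)\setminus\{n\}$,
\begin{equation}
\label{eqn:rival}
V_n(t,\bd-\bbe_j)-V_n(t,\bd)
=\int_0^1\ex_{\bd}[\psi_n(j,S_{K(x)})]\,dx\ \in[0,1].
\end{equation}
The one period regret will be
\[
\ell(p)=
\begin{cases}
L(p), & p<z,\\
L(z)J^+(p)/J^+(z), & p\ge z,
\end{cases}
\]
where $0/0=0$. Since $L\le J^-$ and $J^-(p)-J^+(p)=p-z$, we have
\begin{equation}
\label{eqn:min}
0\le\ell(p)\le\min\{J^-(p),J^+(p)\}.
\end{equation}

\begin{pro}
\label{pro:recursion}
We have $V_n(t+1,\bd)=V_n(t,\bd)+\ex[L(P)]$. Moreover, let $A$ be any set of
sellers that contains $n$ if and only if $p\ge z$. Then
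\begin{align}
\sum_{j\in A}\phi_j(A)\Big[p\one\{j=n\}+V_n(t,(\bd-\bbe_j)^+)
&-V_n(t,\bd)+\one\{d_j=0\}\Big]\nonumber\\
&\ge L(p)-\ell(p).\label{eqn:step}
\end{align}
\end{pro}
{\bf Proof } One more price raises $K(x)$ by one with probability $q(x)$, and the
additional buyer goes to $n$ with probability $\lambda(q(x))$. By
\eqref{eqn:value}, the value increases by
$\int_0^1q(x)\lambda(q(x))\,dx=\ex[L(P)]$.

For every $j$, the bracket in \eqref{eqn:step} is at least
\[
\int_0^p\ex_{\bd}[\psi_n(j,S_{K(x)})]\,dx-J^+(p)\one\{j=n\}.
\]
For $j=n$ both expressions equal $p-z$. For a rival with $d_j>0$ this follows
from \eqref{eqn:rival}, and for a rival with $d_j=0$ the bracket equals one.

If $p<z$, then $n\notin A$. The left side of \eqref{eqn:step} is nonnegative and
the right side is zero. If $p\ge z$, then \eqref{eqn:detour} shows that the left
side is at least
\[
\int_0^p\max\big\{\phi_n(A)[1-F(q(x))],\ \lambda(q(x))\big\}\,dx
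-\phi_n(A)J^+(p).
\]
Let $\omega=J^+(p)/J^+(z)\in[0,1]$. On $[0,z]$, bound the maximum from below by
the average of its two terms with weights $\omega$ and $1-\omega$. On $[z,p]$,
use the second term. We obtain the lower bound
\[
L(p)-\omega L(z)+\phi_n(A)\,[\omega J^-(z)-J^+(p)].
\]
The last bracket vanishes because $J^-(z)=J^+(z)$. $\Box$

\medskip
The right side of \eqref{eqn:step} does not depend on which rivals accept. This
allows the recursion to proceed with no assumption on their behavior.

\section{Efficiency of the Equilibria and its Implications in Revenue Management}
\label{sec:efficiency}

The first theorem says what a seller can secure on its own. It is proved in
\ref{app:guarantee}.

\begin{thm}
\label{thm:guarantee}
Let the rule be Markov, and let seller $n$ follow the balance strategy with the
estimate $\hat\bC$. For all $T$ and $\bC$, and for arbitrary, possibly
coordinated, behavior of the other sellers, its expected revenue is at least
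\[
V_n(T,\bC)-\Delta-\sum_{j\ne n}|C_j-\hat C_j|.
\]
Here one can take
\begin{itemize}
\item[(1)] $\Delta=\sqrt T/\gamma$, for any price distribution on $[0,1]$;
\item[(2)] $\Delta=2/(\gamma\theta)^2$, if $P$ takes finitely many values, each
with probability at least $\theta$;
\item[(3)] $\Delta=3\beta\alpha^{-2}\ln T$, if $P$ has a density on $[0,1]$
with values in $[\alpha,\beta]$, where $\alpha>0$.
\end{itemize}
\end{thm}

The constant in (3) does not depend on the rule or on the number of sellers.

To apply the theorem to equilibria, let each seller $n$ form an estimate from
its own information, and let $\sigma_n=\sum_{j\ne n}\ex|C_j-\hat C_j|$ be its
expected error. With known inventories we take $\sigma_n=0$.

\begin{thm}
\label{thm:equilibria}
Let the rule be Markov, let $\Delta$ be as in Theorem~\ref{thm:guarantee}, and
put $\Lambda=N(\Delta+\varepsilon)+\sum_n\sigma_n$.
\begin{itemize}
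\item[(1)] Every $\varepsilon$-equilibrium has loss at most $\Lambda$.
\item[(2)] In every $\varepsilon$-equilibrium, the expected revenue of each
seller $n$ is within $\Lambda$ of $\ex[V_n(T,\bC)]$.
\item[(3)] If inventories are known and all the sellers follow the balance
strategy, then after any history no group of sellers can raise its joint
expected revenue by more than $N\Delta$.
\end{itemize}
\end{thm}
{\bf Proof } Seller $n$ can switch to the balance strategy, so its equilibrium
revenue is at least $\ex[V_n(T,\bC)]-\Delta-\sigma_n-\varepsilon$. Summing over
$n$ and using \eqref{eqn:value} gives (1). The total revenue is at most
$\ex[\OPT(T,\bC)]$, and subtracting the lower bounds of the other sellers gives
(2). For (3), let $V_m$ be the hindsight values at the current state. A group
$G$ earns at least $\sum_{m\in G}V_m-|G|\Delta$ by conforming. The outsiders keep
their guarantees, so it earns at most $\sum_{m\in G}V_m+(N-|G|)\Delta$ by
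deviating. $\Box$

\medskip
\noindent{\bf Remark } With known inventories, merging all the sellers adds at
most $N\Delta$ to the revenue of any exact equilibrium. The order $\log T$ in the
loss cannot be improved. A single owner of all the stock can simulate any
profile, and for uniform prices and a total stock of $T/2$, every online policy
has regret $\Omega(\log T)$~\cite[Proposition 2]{Bray}.

\medskip
We next ask which rules have this property. Call a rule {\it strictly
substitutable} if
\[
\phi_m(A)>\phi_m(A\cup\{i\})>0\qquad\text{whenever } m\in A,\ i\notin A.
\]
This holds whenever the buyer follows a random ranking of the sellers and every
ranking has positive probability, as in mixed logit models. The following
theorem is proved in \ref{app:converse}.

\begin{thm}
\label{thm:converse}
For a strictly substitutable rule and known inventories, the following are
equivalent.
\begin{itemize}
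\item[(1)] The rule is Markov.
\item[(2)] For each finitely supported price distribution, the loss is bounded
over all $T$, all $\bC$ and all Nash equilibria.
\item[(3)] When all prices equal one, the largest loss over all $\bC$ and all
Nash equilibria is $o(T)$.
\end{itemize}
More precisely, if the rule is not Markov, there is a $\delta>0$ with the
following property. For all large $T$, the game with unit prices and suitable
inventories has a pure Nash equilibrium with loss at least $\delta T$. In this
equilibrium, no seller can gain more than $e^{-\delta T}$ by deviating after any
history, on or off the equilibrium path.
\end{thm}

\noindent{\bf Remark } The proof shows that every strictly substitutable rule is
Markov when $N\le3$. With four sellers, the equal mixture of the weighted rules
with weights proportional to $(1,1,1,1)$ and $(2,1,1,1)$ is not. So two buyer
segments that each give bounded loss can give linear loss when they are mixed.
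Under a rule that is not Markov, two sellers can shift a linear amount of
revenue among the others by selling one after the other instead of together.
This costs them almost nothing, and it supplies the threat behind the
equilibrium.

\medskip
Finally, the terms $\sigma_n$ in Theorem~\ref{thm:equilibria} cannot be replaced
by terms of smaller order. In the next example one can take $\sigma_1=0$ and
$\sigma_2=T/4$. The proof is in \ref{app:private}.

\begin{pro}
\label{pro:private}
Let $T$ be a multiple of $4$, and let seller $1$ have priority over seller $2$.
Let $P=1$ with probability $3/4$, and $P=1/2$ otherwise. Let $C_2=T/2$, and let
$C_1$ be $T/4$ or $3T/4$ with equal probabilities. If $C_1$ is private, every
Bayesian Nash equilibrium has loss at least $T/64-\sqrt T/16$. If $C_1$ is
disclosed, every Nash equilibrium has loss at most $64$.
\end{pro}

\section{Conclusions}
\label{sec:conclusions}

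Under a Markov selection rule with known inventories, each seller can secure its
hindsight value up to a bounded regret for finitely many prices, and up to a
logarithmic regret for densities bounded above and away from zero. Every
equilibrium inherits these bounds. The loss can become linear under any other
strictly substitutable rule, and also when inventories are private. Two
questions remain open. The inefficient equilibria of
Theorem~\ref{thm:converse} are exact Nash equilibria, but are shown to be subgame
perfect only up to an exponentially small error, and we do not know whether the
characterization holds for exact subgame perfection. We also do not know the
best dependence of the loss on the number of sellers.

\appendix

\section{Proof of Theorem \ref{thm:guarantee}}
\label{app:guarantee}

Let $\delta_t$ be the supremum of $\ex[\ell(P)]$ over all $\bd$ with $d_n\ge1$.
Note that $\delta_0=0$, since $F=0$ when $t=0$. Consider the revenue collected so
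far by seller $n$, plus $V_n$ evaluated at the remaining time and at the vector
$\bd$ kept by the seller. This quantity starts at $V_n(T,\hat\bC)$ and ends at
the total revenue of $n$. It is constant once $d_n=0$. Before that, by
Proposition~\ref{pro:recursion}, its expected decrease in a period followed by
$t$ others is at most $\delta_t$ plus the probability of a sale by a rival with
$d_j=0$. Rival $j$ makes at most $(C_j-\hat C_j)^+$ such sales. Also, by
\eqref{eqn:rival},
\[
V_n(T,\hat\bC)\ge V_n(T,\bC)-\sum_{j\ne n}(\hat C_j-C_j)^+.
\]
It therefore suffices to prove $\sum_{t=1}^{T-1}\delta_t\le\Delta$.

Fix $t\ge1$ and $\bd$ with $d_n\ge1$. We realize the open market with
$K\sim\Bin(t,u)$ buyers as a chain $\bd^0=\bd,\bd^1,\ldots,\bd^t$ with transition
operator $Q=(1-u)I+uW$. At each step, a buyer is present with probability $u$.

\subsection*{A tail bound}

We claim that there is a $u^*\ge0$ such that, with
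$b(u)=e^{-2\gamma^2t(u-u^*)^2}$,
\begin{equation}
\label{eqn:tail}
F(u)\le b(u)\ \text{ for } u\le u^*,\qquad
1-F(u)\le b(u)\ \text{ for } u\ge u^*.
\end{equation}
Let $\mu(\mathbf c)=\sum_{k\ge0}\pr_{\mathbf c}[Y_k>0]$ be the expected number of
buyers needed to exhaust seller $n$ from the inventory $\mathbf c$. It is finite,
and it is zero exactly when $c_n=0$. For $c_n\ge1$,
\begin{equation}
\label{eqn:firststep}
\sum_j\phi_j(S(\mathbf c))\,[\mu(\mathbf c)-\mu(\mathbf c-\bbe_j)]=1.
\end{equation}
Suppose $\phi_j(S(\mathbf c))>0$ and $B\subseteq S(\mathbf c)$. By
\eqref{eqn:nested}, $\psi_n(j,B)>0$ implies $\phi_n(B)>0$, and so
$\psi_n(j,B)\le\phi_n(B)/\gamma$. Proposition~\ref{pro:exchange} with
$h(y)=\one\{y>0\}$ now gives
\begin{align*}
0\le\mu(\mathbf c)-\mu(\mathbf c-\bbe_j)
&=\sum_k\ex_{\mathbf c}[\psi_n(j,S_k)\one\{Y_k=1\}]\\
&\le\frac1\gamma\sum_k\ex_{\mathbf c}[\phi_n(S_k)\one\{Y_k=1\}]=\frac1\gamma,
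\end{align*}
because the last unit of $n$ is sold exactly once.

Put $X_s=\mu(\bd^{s-1})-\mu(\bd^s)$ if $n$ has stock before step $s$. Otherwise,
let $X_s$ be the indicator that a buyer is present. Then $X_s\in[0,1/\gamma]$,
and by \eqref{eqn:firststep} its conditional mean given the past is $u$.
Moreover, $Y_K=0$ if and only if $\sum_{s=1}^tX_s\ge\mu(\bd)$. The
Azuma--Hoeffding inequality gives \eqref{eqn:tail} with $u^*=\mu(\bd)/t$.

\subsection*{Validity of (1)}

Represent $P$ by a uniform variable $U$, so that $P>x$ if and only if $U<q(x)$.
In \eqref{eqn:min}, use $J^+$ when $U\le u^*$ and $J^-$ otherwise. By
\eqref{eqn:tail},
\begin{align*}
\ex[\ell(P)]
&\le\int_0^1\Big(\pr[q(x)\le U\le u^*]\,F(q(x))\\
&\qquad\qquad+\pr[u^*<U<q(x)]\,[1-F(q(x))]\Big)dx\\
&\le\sup_{y\ge0}\,ye^{-2\gamma^2ty^2}\le\frac1{2\gamma\sqrt t}.
\end{align*}
The sum over $t<T$ is at most $\sqrt T/\gamma$.

\subsection*{Validity of (2)}

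Let $p$ be a possible price. Then $q(x)\le q(p)$ for $x\ge p$, and
$q(x)\ge q(p)+\theta$ for $x<p$. If $u^*\ge q(p)+\theta/2$, then
\eqref{eqn:tail} gives $J^+(p)\le e^{-\gamma^2\theta^2t/2}$. Otherwise it gives
the same bound for $J^-(p)$. Hence $\delta_t\le e^{-\gamma^2\theta^2t/2}$, and the
sum over $t\ge1$ is at most $2/(\gamma\theta)^2$.

\subsection*{Validity of (3)}

To obtain a bound free of $\gamma$, we replace \eqref{eqn:tail} by a covariance
inequality, in the spirit of the Efron--Stein inequality and Russo's formula. For
every nondecreasing $h$,
\begin{equation}
\label{eqn:cov}
\Cov(h(Y_K),Y_K)\le-u\,\frac{d}{du}\ex[h(Y_K)].
\end{equation}
To prove it, let $f(\mathbf c)=h(c_n)$ and $g(\mathbf c)=c_n$, and put
\[
\xi_s=Q^{t-s}f(\bd^{s-1})-Q^{t-s}f(\bd^s),\qquad
\zeta_s=Q^{t-s}g(\bd^{s-1})-Q^{t-s}g(\bd^s).
\]
The operator $Q^{t-s}$ is a mixture of powers of $W$, so
Proposition~\ref{pro:exchange} gives $\xi_s\ge0$ and $0\le\zeta_s\le1$. Up to sign
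and conditional centering, these are the increments of the Doob martingales of
$h(Y_K)$ and $Y_K$. Therefore
\begin{align*}
\Cov(h(Y_K),Y_K)&=\sum_{s=1}^t\ex[\Cov(\xi_s,\zeta_s\mid\bd^{s-1})]\\
&\le\sum_{s=1}^t\ex[\xi_s]=tu\,Q^{t-1}(I-W)f(\bd).
\end{align*}
The last expression is $-u\frac{d}{du}Q^tf(\bd)$, which proves \eqref{eqn:cov}.

Let $R(u)=\ex[Y_K]$, a nonincreasing function, and let
$H(u)=\int_0^uF(v)\,dv$. For $h(y)=\one\{y>0\}$ the covariance in \eqref{eqn:cov}
equals $FR$. For $h(y)=y$ it is the variance of $Y_K$, which is at least $FR^2$.
Thus
\begin{equation}
\label{eqn:ode}
FR\le F',\qquad FR^2\le-R'.
\end{equation}
Where $R>0$, the second inequality reads $(1/R)'\ge F$. Hence
\begin{equation}
\label{eqn:product}
R(u)H(u)\le1\qquad(0\le u\le1).
\end{equation}
The expected inventory of $n$ after $\Bin(t+1,u)$ buyers is at most $R(u)$, and its
derivative in $u$ is $-(t+1)\lambda(u)$. The substitution $u=q(x)$ therefore gives
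\begin{equation}
\label{eqn:change}
L(p)\le\frac1\alpha\int_{q(p)}^1\lambda(u)\,du\le\frac{R(q(p))}{\alpha(t+1)},
\qquad
\frac{H(q(p))}\beta\le J^+(p)\le\frac{H(q(p))}\alpha.
\end{equation}
Put $u_0=q(z)$, and recall that $q(P)$ is uniform on $[0,1]$.

Consider first the rejected prices. We have
\[
\int_{u_0}^1(1-F)\,du\le\beta J^-(z)=\beta J^+(z)\le\frac\beta\alpha H(u_0).
\]
By \eqref{eqn:ode} and \eqref{eqn:product},
\[
\int_{u_0}^1R\,du\le\int_{u_0}^1FR\,du+R(u_0)\int_{u_0}^1(1-F)\,du
\le1+\frac\beta\alpha.
\]
So \eqref{eqn:change} gives
$\ex[\ell(P);P<z]\le(1+\beta/\alpha)/(\alpha(t+1))$.

The accepted prices contribute nothing if $H(u_0)=0$, so suppose $H(u_0)>0$. On
$[0,u_0]$ we have $R(u_0)F\le F'$, and $F(0)=0$. Integrating twice gives
$R(u_0)\int_0^{u_0}H\,du\le H(u_0)$. By \eqref{eqn:change},
\[
\ex[\ell(P);P\ge z]\le\frac{R(u_0)}{\alpha(t+1)}\cdot
\frac{\beta\int_0^{u_0}H\,du}{\alpha H(u_0)}\le\frac{\beta}{\alpha^2(t+1)}.
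\]
Together, $\delta_t\le3\beta\alpha^{-2}/(t+1)$. The sum over $1\le t<T$ is at most
$3\beta\alpha^{-2}\ln T$. $\Box$

\section{Proof of Theorem \ref{thm:converse}}
\label{app:converse}

Theorem~\ref{thm:equilibria} shows that (1) implies (2), and (2) clearly implies
(3). It remains to construct the equilibrium when the rule is not Markov. We may
assume $N\ge2$. We write $B+j$ for $B\cup\{j\}$ and $S-n$ for $S\setminus\{n\}$.

\subsection*{A local test for the Markov property}

Take a nonempty set $B$ and distinct sellers $j,k\notin B$, and let $S=B+j+k$. For
$n\in B$ and $i\in\{j,k\}$, define
\begin{gather*}
r_{ni}=\frac{\phi_n(B)-\phi_n(B+i)}{\phi_i(B+i)},\\
\kappa_n=\phi_n(S)-\phi_n(B)+r_{nj}\phi_j(S)+r_{nk}\phi_k(S).
\end{gather*}
The numbers $r_{ni}$ are positive and sum to one over $n\in B$. Consequently
$\sum_{n\in B}\kappa_n=0$. We claim that the rule is Markov if and only if
$\kappa_n=0$ for all choices of $B,j,k,n$.

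For a Markov rule, \eqref{eqn:nested} with $A=B+i$ gives $r_{ni}=\psi_n(i,B)$, and
with $A=S$ it then gives $\kappa_n=0$. Conversely, suppose that all the $\kappa_n$
vanish. Let $\mathcal N$ be the set of all sellers, and let $\phi'$ be the Markov
rule with
\[
\pi_i=\phi_i(\mathcal N),\qquad \rho_{ii}=0,\qquad
\rho_{im}=\frac{\phi_m(\mathcal N-i)-\phi_m(\mathcal N)}{\phi_i(\mathcal N)}>0
\quad(m\ne i).
\]
It agrees with $\phi$ on sets of size $N$ and $N-1$. Let $1\le|B|\le N-2$, suppose
that the rules agree on all larger sets, and pick $j,k\notin B$. Both rules satisfy
$\kappa_n=0$. Given the values on larger sets, this is a linear equation for
$\phi_n(B)$, with coefficient
\[
\frac{\phi_j(S)}{\phi_j(B+j)}+\frac{\phi_k(S)}{\phi_k(B+k)}-1.
\]
The sellers in $B$ strictly gain when $j$ or $k$ leaves $S$, so both denominators
are smaller than $\phi_j(S)+\phi_k(S)$. The coefficient is thus positive, and the
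rules agree on $B$. The claim follows by downward induction.

If $N\le3$, then $B$ has one element, and $\kappa_n=0$ automatically. For the mixture
in Sec.~\ref{sec:efficiency}, the choice $B=\{1,2\}$ gives $r_{13}=r_{14}=4/7$ and
$\kappa_1=\frac{13}{40}-\frac7{12}+2\cdot\frac47\cdot\frac9{40}=-\frac1{840}$.

Since the $\kappa_n$ sum to zero, a rule that is not Markov has some $B,j,k,n$ with
$\kappa:=\kappa_n>0$. Fix them, and write $r_i=r_{ni}\in(0,1]$. For the four sets $A$
with $B\subseteq A\subseteq S$, the definitions give
\begin{equation}
\label{eqn:overlap}
\phi_n(A)=\phi_n(B)-r_j\phi_j(A)-r_k\phi_k(A)+\kappa\one\{A=S\}.
\end{equation}
Note that $\kappa\le1$. For given sales of $j$ and $k$, seller $n$ gains $\kappa$ in
each period in which both of them accept.

\subsection*{Best responses to a fixed schedule}

From now on all prices equal one, and ``accept'' means accept when in stock. The
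next coupling is of a kind familiar from stockout substitution~\cite{MvR}.

\begin{pro}
\label{pro:schedule}
Suppose that each rival of seller $m$ accepts exactly in a set of periods fixed in
advance. Then always accepting is a best response for $m$ after any history. Under
this response, removing one unit from a rival raises the expected sales of $m$ by an
amount in $[0,1]$.
\end{pro}
{\bf Proof } Let $D(\bd)$ be the number of sales that $m$ would make, from a given
period on, with unlimited stock and always accepting. Its actual sales have the law
of $\min\{d_m,D(\bd)\}$. By substitutability, the selections from a nonempty set $A$
and from $A+i$ can be coupled to agree unless the latter is $i$.

Run the systems started from $\bd$ and $\bd-\bbe_i$ under this coupling. They select
the same seller until the first system sells its extra unit. If the second system
then selects a rival, it is again one unit short, now at that rival. If it selects
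$m$, the rivals' inventories coincide from then on. Hence
$D(\bd)\le D(\bd-\bbe_i)\le D(\bd)+1$, which proves the second assertion.

For the first, use backward induction, and couple the outcomes of accepting and
rejecting in the current period. They differ only if $m$ is selected when it
accepts. In that case accepting yields $\ex\min\{d_m,1+D(\bd)\}$, with $D$ counted
from the next period. Rejecting yields $\ex\min\{d_m,D(\bd')\}$, where $\bd'$ is
$\bd$ or $\bd-\bbe_i$ for a rival $i$, and this is no larger. $\Box$

\subsection*{The strategies}

Let $\eta=\min_{m\in S-n}[\phi_m(S-n)-\phi_m(S)]>0$. Choose integers
$\nu_1,\nu_2,\nu_3$ with
\[
\eta\nu_1\ge2,\qquad(1-\eta/2)^{\nu_1}\le\gamma/2,\qquad
\nu_2\ge\frac5{\gamma\kappa},\qquad\nu_3\ge\frac8\gamma.
\]
Let $T$ be large, and put $a=\lfloor T/(\nu_1\nu_2\nu_3)\rfloor$, $b=\nu_1a$ and
$M=\nu_2b$. Then $a+b\le M\le\gamma T/8$. Give $M$ units to each of $j$ and $k$, $T$
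units to each seller in $B$, and none to the others. The inventories in $B$ never
bind, and we treat them as infinite.

The sellers follow a script with three phases.
\begin{itemize}
\item[I.] In the first $a$ periods, everyone rejects.
\item[II.] In the next $b$ periods, $n$ rejects and the others accept.
\item[III.] In the remaining periods, everyone accepts.
\end{itemize}
The script is abandoned at the first sale by a seller who was supposed to reject. If
that seller is not $n$, everyone accepts from then on. If it is $n$, a
{\it punishment} starts: $k$ rejects through period $\lfloor T/2\rfloor$ and accepts
afterwards, and all the others always accept. Later deviations are ignored.

Here $\OPT=T$, and the loss is at least $a$, which is linear in $T$. We check the
incentives after every history. Write $G_m(t,\bd)$ for the expected sales of $m$ over
$t$ periods in which everyone accepts.

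\subsection*{Incentives under the fixed schedules}

A seller with at most $M$ units that accepts for at least $T/4$ periods sells out,
except with probability at most $\epsilon_T=e^{-\gamma T/32}$. This follows from the
Chernoff bound, since it is selected with conditional probability at least $\gamma$
in each period, and $\gamma T/4\ge2M$.

By Proposition~\ref{pro:schedule}, the prescribed play is exactly optimal for everyone
in Phase III, and for everyone except $n$ in Phase II. The same holds after the script
is abandoned, except for $k$ in a punishment up to period $\lfloor T/2\rfloor$. There,
$k$ still sells out with probability at least $1-\epsilon_T$, so it can gain at most
$M\epsilon_T$. Those histories are off the equilibrium path. It remains to treat $n$ in
Phases I and II, and the other sellers in Phase I.

\subsection*{Incentives of seller $n$}

Let $G_0=G_n(T-a-b,\bC)$. Starting from $\bC$, both $j$ and $k$ have stock for at least
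$M$ periods, so \eqref{eqn:overlap} gives
\[
G_0\ge(T-a-b)\phi_n(B)-(r_j+r_k)M+\kappa M.
\]
While the script is in force, at most $b$ units are sold before Phase III. By
Proposition~\ref{pro:schedule}, the continuation value of $n$ under the script lies in
$[G_0,G_0+b]$ at all times up to the start of Phase III.

Suppose that $n$ makes a sale in Phase I or II. Its best continuation is to accept
always. At least $T/4$ periods pass before $k$ accepts again, and at least $T/4$ remain
afterwards. So each of $j$ and $k$ sells out with probability at least $1-\epsilon_T$,
and the expected number of periods in which both accept is at most $T\epsilon_T$. By
\eqref{eqn:overlap}, the revenue of $n$, including the first sale, is at most
\begin{align*}
&1+T\phi_n(B)-(r_j+r_k)M+b+(2M+T)\epsilon_T\\
&\qquad\le G_0+b+(a+b+2)-\kappa M\ \le\ G_0+b-b/\gamma.
\end{align*}
Here we used $(2M+T)\epsilon_T\le1$, $a+b+2\le4b$ and $\kappa M\ge5b/\gamma$.

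If $n$ accepts, it makes a sale with probability at least $\gamma$, and otherwise the
script continues. By backward induction, accepting is worth at most
$G_0+b-\gamma(b/\gamma)=G_0$. So rejecting is optimal.

\subsection*{Incentives of the other sellers in $B$}

Let $m\in B-n$. Accepting in Phase I yields at most $1+G_m(T,\bC)$. In Phase II, both $j$
and $k$ have stock, and at such states
\[
G_m(t,\bd)=\phi_m(S)+\sum_{i\in S}\phi_i(S)G_m(t-1,\bd-\bbe_i).
\]
Replacing $\phi(S)$ by $\phi(S-n)$ raises the first term by at least $\eta$. It does not
lower the sum, because it moves weight from $n$ to the other sellers, and
$G_m(t-1,\bd-\bbe_i)\ge G_m(t-1,\bd)$ with equality for $i\in B$. Applying this to each
period of Phase II shows that the script yields at least
\[
G_m(T-a,\bC)+\eta b\ \ge\ G_m(T,\bC)-a+2a\ \ge\ G_m(T,\bC)+1.
\]

\subsection*{Incentives of sellers $j$ and $k$}

The argument is the same for both, and we give it for $j$. This seller is very likely to
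sell out in any case, so we must compare two exponentially small risks. Let
$w(t,\bd)=d_j-G_j(t,\bd)$ be its expected unsold stock when everyone accepts. We claim
that, for $T/2\le t\le T$, $1\le d_j\le M$ and $d_k\le M$,
\begin{equation}
\label{eqn:risk}
w(t,\bd-\bbe_j)\le\tfrac12w(t,\bd),\qquad
w(t,\bd-\bbe_j)\ge\frac{\gamma}{3T}\,w(t,\bd)\ \text{ if } d_j\ge2.
\end{equation}

Let $D$ be the sales of $j$ over $t$ periods with unlimited stock, and let
$p_i=\pr[D=i]$. Record the selections as a word in the letters $j$, $k$ and $*$, where
$*$ stands for any seller in $B$. Changing one $*$ into $j$ does not affect the inventory
of $k$, and so multiplies the probability of the word by a factor in
$[\gamma,1/\gamma]$. A word with $i<M$ letters $j$ has between $t-2M$ and $T$ letters
$*$. Each word with $i+1$ letters $j$ arises from exactly $i+1$ such changes. Since
$\gamma(t-2M)\ge\gamma T/4\ge2M$, we get
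\[
2p_i\le p_{i+1}\le(T/\gamma)\,p_i\qquad(0\le i<M).
\]
Now compare
\[
w(t,\bd)=d_jp_0+\sum_{i=0}^{d_j-2}(d_j-1-i)p_{i+1},\qquad
w(t,\bd-\bbe_j)=\sum_{i=0}^{d_j-2}(d_j-1-i)p_i.
\]
Since $d_jp_0\le2w(t,\bd-\bbe_j)$ for $d_j\ge2$, both parts of \eqref{eqn:risk} follow.

When $j$ and $k$ have stock,
$w(t,\bd)=\sum_{i\in S}\phi_i(S)\,w(t-1,\bd-\bbe_i)$. Each $w(t-1,\bd-\bbe_i)$ is at most
$w(t-1,\bd)$, with equality for $i\in B$. Thus
\[
\gamma\,w(t-1,\bd)\le w(t,\bd)\le w(t-1,\bd).
\]
In particular, $w(T-a,\bC)\le\gamma^{-a}w(T,\bC)$. In Phase II, the weight of $n$ moves to
the other sellers, and at least $\eta$ of it moves to $j$. By \eqref{eqn:risk},
\[
\sum_i\phi_i(S-n)\,w(t-1,\bd-\bbe_i)\le w(t,\bd)-\frac\eta2w(t-1,\bd)
\le\Big(1-\frac\eta2\Big)w(t,\bd).
\]
The expected unsold stock of $j$ under the script is therefore at most
\[
(1-\eta/2)^b\gamma^{-a}w(T,\bC)\le2^{-a}w(T,\bC).
\]
If $j$ accepts in Phase I, its expected unsold stock is at least
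$w(T,\bC-\bbe_j)\ge\frac\gamma{3T}w(T,\bC)$. Since $a$ is linear in $T$, the script is
better for large $T$.

The profile is thus a Nash equilibrium, and the gain from deviating after any history is
at most $M\epsilon_T$. Any positive
$\delta<\min\{\gamma/32,\,1/(\nu_1\nu_2\nu_3)\}$ has the stated property. $\Box$

\section{Proof of Proposition \ref{pro:private}}
\label{app:private}

The bound under disclosure is Theorem~\ref{thm:equilibria} with $N=2$, $\gamma=1$ and
$\theta=1/4$. Suppose now that $C_1$ is private.

Seller $1$ is unaffected by seller $2$. Suppose that it has $c\le t$ units and $t$ periods
left, and let $Z_t\sim\Bin(t,3/4)$ be the number of high prices to come. It can accept
every high price, and accept a low price only when its stock exceeds the number of later
periods. This sells all $c$ units, $\min\{c,Z_t\}$ of them at the high price, which is
optimal even in hindsight. The value of the $c$-th unit is thus
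$\frac12+\frac12\pr[Z_t\ge c]$, strictly between the two prices for $1\le c\le t$.

In each of the first $T/4$ periods, the stock of seller $1$ is positive and at most the
number of later periods. So in equilibrium both of its types accept exactly the high
prices there, and the observations of seller $2$ have the same law for both types. Let
$y$ be the expected number of low price buyers that seller $2$ serves in these periods.
It is the same for both types.

If $C_1=3T/4$, the hindsight optimum serves every buyer, and the loss is at least
$(T/16-y)/2$. If $C_1=T/4$, the total stock is $3T/4$ and the expected revenue is at most
$3T/4-y/2$, while
\[
\OPT=\frac{3T}4-\frac12\ex\Big[\Big(\frac{3T}4-Z_T\Big)^+\Big]
\ge\frac{3T}4-\frac{\sqrt T}8.
\]
The loss is then at least $y/2-\sqrt T/8$. The average of the two bounds is
$T/64-\sqrt T/16$. $\Box$

\end{document}
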